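\documentclass[12pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Growth of $n_k$, Strong Approximation of $\{n_kx\}$\\ and the Schatte Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $(n_k)_{k\in\mathbb N}$ be a fixed real sequence and let $x$ be uniformly distributed on $J=[1,2]$; for integers $n_k$ one may equally take $[0,1]$. Write $f_t(y)=I\{\{y\}<t\}-t$, denote by $F_N(t,x)$ the empirical distribution function of $\{n_1x\},\dots,\{n_Nx\}$, and put
\[
L_N(x)=\sum_{k\le N}\sqrt2\cos2\pi n_kx,\qquad
R_N(t,x)=\sum_{k\le N}f_t(n_kx)=N\bigl(F_N(t,x)-t\bigr).
\]
Throughout, $W$ is a standard Wiener process, $B$ is a Brownian bridge, and $K(t,u)$ is a Kiefer process, that is, a continuous centered Gaussian process with covariance $(t\wedge t'-tt')(u\wedge u')$. We say that $(n_k)$ \emph{admits} the approximation
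\begin{equation}\label{W}
|L_N(x)-W(N)|=O(\psi(N))\qquad\text{a.s.}
\end{equation}
or
\begin{equation}\label{K}
\sup_{0\le t\le1}|R_N(t,x)-K(t,N)|=O(\psi(N))\qquad\text{a.s.}
\end{equation}
if it holds for some joint distribution of $x$ and the Gaussian process. The first theorem finds the slowest growth of $n_k$ compatible with a given error.

\begin{theorem}\label{th1}
Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing and regularly varying, with $\psi(N)/\sqrt N$ nonincreasing and at most $1$. Put
\[
\Psi_1(N)=\sum_{k\le N}\frac1{\psi(k)^2},\qquad
\Psi_2(N)=\sum_{k\le N}\frac1{\psi(k)^2}\log^3\frac{2\sqrt k}{\psi(k)}.
\]
\begin{itemize}
\item[\rm(i)] Suppose $\psi(N)\gg\log N$. Every strictly increasing sequence of positive integers admitting \eqref{W} satisfies $\log n_N\gg\Psi_1(N)$, and there is such a sequence with $\log n_N\ll\Psi_1(N)$.
\item[\rm(ii)] Suppose $\psi(N)\gg\log^2N$. Every strictly increasing sequence of positive integers admitting \eqref{K} satisfies $\log n_N\gg\Psi_2(N)$, and there is such a sequence with $\log n_N\ll\Psi_2(N)$.
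\item[\rm(iii)] If a real sequence satisfies $\max_{k\le N}|n_k|\le N^A$ for some $A$ and infinitely many $N$, then it admits neither approximation with error $o(\sqrt N)$. If $A_N\to\infty$, then some strictly increasing sequence of positive integers with $n_N\le N^{A_N}$ for large $N$ admits both with error $o(\sqrt N)$.
\end{itemize}
\end{theorem}

For example, for the error $N^{1/2-\gamma}$ with $0<\gamma<1/2$, the least possible order of $\log n_N$ is $N^{2\gamma}$ in \eqref{W} and $N^{2\gamma}\log^3N$ in \eqref{K}. For the Koml\'os--Major--Tusn\'ady errors, $\log N$ in \eqref{W} and $\log^2N$ in \eqref{K}, it is $N/\log^2N$ and $N/\log N$, respectively.

The next two theorems concern the Schatte model, in which $n_k=S_k=X_1+\dots+X_k$ for independent, identically distributed $X_k$. We fix a realization of the walk, so that $x$ is again the random variable. Put $e(y)=e^{2\pi iy}$ and
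\[
\varphi(\theta)=\E e(\theta X_1),\qquad
\sigma(\theta)=\frac{\sqrt{1-|\varphi(\theta)|^2}}{|1-\varphi(\theta)|}.
\]
For the empirical process we assume one of the following:
\begin{itemize}
\itemsep=0pt
\item[(A)] $X_1$ is bounded and has a bounded density;
\item[(B)] $X_1$ is bounded, takes positive integer values, and is not concentrated on a residue class modulo any $d\ge2$.
\end{itemize}
In case (B), $\sigma$ is defined at the integers by continuity. By Lemma~\ref{lem:T} below there is a finite signed measure $\nu_x$ on $\mathbb R/\mathbb Z$ with Fourier coefficients $\sigma(hx)$, $h\ne0$. For a bounded Borel function $z(t)$ of period $1$ with $z(0)=0$, let
\begin{equation}\label{T}
T_xz=\nu_x*z-(\nu_x*z)(0).
\end{equation}
For a fixed $x$, the Gaussian process $T_xB$ has covariance
\[
\Gamma(s,t)=\sum_{h\ne0}\sigma^2(hx)\hat f_s(h)\overline{\hat f_t(h)}.
\]
Under (A) this is the limiting covariance in Raseta's theorem \cite{R}.

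\begin{theorem}\label{th2}
Assume {\rm(A)} or {\rm(B)}. For almost every realization of $n_k=S_k$ one can define, jointly with $x$, a Kiefer process $K$ and Brownian bridges $B_N$ such that
\begin{align}
\sup_{0\le t\le1}|R_N(t,x)-T_xK(t,N)|&=O(\sqrt N)&&\text{a.s.},\label{SK}\\
\sup_{0\le t\le1}\bigl|\sqrt N(F_N(t,x)-t)-T_xB_N(t)\bigr|&=O\bigl((\log N)^{-1/2}\bigr)&&\text{a.s.}\label{SB}
\end{align}
In neither relation can $O$ be replaced by $o$, whatever the choice of $K$ and $B_N$. Moreover, $\sqrt N\sup_t|F_N(t,x)-t|$ converges in distribution to $\sup_t|T_xB(t)|$, with $B$ independent of $x$.
\end{theorem}

For cosine sums we can treat every nondegenerate step distribution. Let $q_n=\sup_v\PP(v\le S_n\le v+1)$.

\begin{theorem}\label{th3}
Let $X_1$ be a nondegenerate real random variable. For almost every realization of $n_k=S_k$ one can define $W$ jointly with $x$ so that
\begin{equation}\label{SW}
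L_N(x)=\sigma(x)W(N)+O(\sqrt N)\qquad\text{a.s.}
\end{equation}
If
\begin{equation}\label{conc}
q_n=O(n^{-A})\quad\text{for every }A>0,
\end{equation}
then for almost every realization the error can be made $o(\sqrt N)$. If \eqref{conc} fails, then for almost every realization it cannot.
\end{theorem}

Under (A), Raseta \cite{R} approximates $\sqrt N(F_N-t)$ by Gaussian processes with error $O(N^{-\gamma})$, $\gamma<1/16$, when $x$ is fixed and the walk is random. Related limit theorems are in \cite{BBR,BB,BR}. A law of the iterated logarithm passes from that setting to ours by Fubini's theorem. A Gaussian approximation need not, since conditioning on the walk changes the law of the Gaussian process, and \eqref{SB} shows that the true rate is then logarithmic. For fixed sequences, strong approximations are known under gap or arithmetic conditions that force superpolynomial growth, see \cite{B75,F01,P,PS}. The central limit theorem for cosine sums, on the other hand, can hold with slowly growing gaps \cite{B79} and, with a mixed Gaussian limit, with bounded gaps \cite{F11}. We know of no earlier result giving the growth that a strong approximation requires.

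The idea behind Theorem~\ref{th1} is that the sums up to time $N$ depend essentially on $O(\log n_N)$ digits of $x$, while following a Wiener path within $\psi$ takes about $\Psi_1(N)$ digits. The use of small ball probabilities for such counting is familiar from quantization theory \cite{DFMS}. The converse rests on Lemma~\ref{lem:transfer}, a sequential relative of the soft covering argument of information theory \cite{HV}. Choosing the $n_k$ at random from consecutive blocks goes back to Berkes \cite{B79}.

\bigskip
We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Lebesgue measure of a set, and $\langle\theta\rangle$ for the distance from $\theta$ to $\mathbb Z$. Our paths are one-sidedly continuous in each variable, so suprema can be taken over rational points. Constants $C,c>0$ may depend on $\psi$ and on the law of $X_1$.

Let $Z$ be $W$ on $[0,1]$, or $B$, or $K$ on $[0,1]^2$, and let $\Phi(\eps)=-\log\PP(\|Z\|\le\eps)$. This function is positive and nonincreasing, and for $0<\eps\le1$
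\begin{equation}\label{ball}
\Phi(\eps)\asymp\eps^{-2}\quad(Z=W,\,B),\qquad
\Phi(\eps)\asymp\eps^{-2}\log^3(2/\eps)\quad(Z=K).
\end{equation}
The first estimate is classical. The second was proved for the Brownian sheet $\mathbb W$ by Bass \cite{Ba} and Talagrand \cite{Ta}. It carries over to $K(t,u)=\mathbb W(t,u)-t\mathbb W(1,u)$, which is independent of $\mathbb W(1,\cdot)$, because
\[
\PP(\|\mathbb W\|\le\eps/2)\le\PP(\|K\|\le\eps)\le\PP(\|\mathbb W\|\le2\eps)/\PP(\|W\|\le\eps).
\]
The Gaussian inequalities used below can be found in \cite{LS}.

We also use the theorems of Koml\'os, Major and Tusn\'ady \cite{KMT}. If $L_N,R_N$ are formed from independent uniform variables in place of the $\{n_kx\}$, then \eqref{W} holds with $\psi=\log N$ and \eqref{K} with $\psi=\log^2N$. Furthermore, for each $N\ge2$, each of the bounds
\begin{equation}\label{kmt}
\begin{gathered}
\max_{k\le N}|L_k-W(k)|\le C\log N,\qquad \max_{k\le N}\|R_k-K(\cdot,k)\|\le C\log^2N,\\
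\|R_N-\sqrt NB\|\le C\log N
\end{gathered}
\end{equation}
holds with probability $1-O(1/N)$ under a suitable coupling. The oscillation of $W$ or $K$ over a unit time interval has Gaussian tails, so passing to real times up to $N$ costs only $O(\sqrt{\log N})$.

The first lemma turns an estimate for two values of $x$, averaged over a random sequence, into an exact coupling for almost every fixed sequence.

\begin{lemma}\label{lem:transfer}
Let $(\mathcal F_j)_{j\ge0}$ be a filtration on $(\Omega,\PP)$. For $j\ge1$ let $p_j$ and $w_j(\cdot,x)=w_j(\cdot,x,\omega)$ be probability distributions on a countable set, with $w_j$ measurable in $(x,\omega)$ for the product of the Borel $\sigma$-field and $\mathcal F_j$. Let $\zeta_j$ be independent with laws $p_j$. Suppose that $r_j,s_j\in(0,1]$, $\eta_j\ge0$ and Borel sets $\Delta_j\subset J^2$ satisfy:
\begin{itemize}
\item[\rm(a)] almost surely, $p_j(\zeta_j)\ge s_j$ and $p_1(\zeta_1)\cdots p_j(\zeta_j)\ge r_j$ for all large $j$;
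\item[\rm(b)] if $(x,y)\notin\Delta_j$ and $p_j(a),p_j(b)\ge s_j$, then
\[
\bigl|\E\bigl(w_j(a,x)w_j(b,y)\mid\mathcal F_{j-1}\bigr)-p_j(a)p_j(b)\bigr|\le\eta_j\,p_j(a)p_j(b);
\]
\item[\rm(c)] $\sum_j\eta_j<\infty$ and $\sum_j|\Delta_j|r_j^{-2}<\infty$.
\end{itemize}
For fixed $\omega$, let $x$ be uniform on $J$ and, given $x$, let $\xi_j$ be independent with laws $w_j(\cdot,x)$. Then for almost every $\omega$ one can couple $(x,(\xi_j))$ with $(\zeta_j)$ so that, almost surely, $\xi_j=\zeta_j$ for all large $j$.
\end{lemma}

\begin{proof}
For $m<n$ and a word $\mathbf a=(a_{m+1},\dots,a_n)$ put
\[
\pi(\mathbf a)=\prod_{j=m+1}^np_j(a_j),\qquad Q(\mathbf a)=\int_J\prod_{j=m+1}^nw_j(a_j,x)\,dx.
\]
These are the laws of $(\zeta_j)_{m<j\le n}$ and $(\xi_j)_{m<j\le n}$. Let $\mathcal G$ be the set of words with $p_j(a_j)\ge s_j$ and $\prod_{i=m+1}^jp_i(a_i)\ge r_j$ for all $m<j\le n$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n$ and in the words. By (a), $\pi(\mathcal G)=1-o(1)$.

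Take $\mathbf a,\mathbf b\in\mathcal G$ and consider $\E\prod_jw_j(a_j,x)w_j(b_j,y)$. If $(x,y)$ lies in none of $\Delta_{m+1},\dots,\Delta_n$, successive conditioning and (b) show that this is $(1+o(1))\pi(\mathbf a)\pi(\mathbf b)$. Otherwise let $j\le n$ be the last index with $(x,y)\in\Delta_j$. Bounding the factors up to index $j$ by $1$, we get the upper bound
\[
C\prod_{i=j+1}^np_i(a_i)p_i(b_i)\le Cr_j^{-2}\pi(\mathbf a)\pi(\mathbf b).
\]
Integration over $J^2$ and (c) give
\[
\E\,Q(\mathbf a)Q(\mathbf b)=(1+o(1))\pi(\mathbf a)\pi(\mathbf b).
\]
Hence $\E Q(\mathcal G)\ge\E\bigl(Q(\mathcal G)^2\bigr)=1-o(1)$, and
\[
\E\sum_{\mathbf a\in\mathcal G}\frac{(Q(\mathbf a)-\pi(\mathbf a))^2}{\pi(\mathbf a)}
=\sum_{\mathbf a\in\mathcal G}\frac{\E\bigl(Q(\mathbf a)^2\bigr)}{\pi(\mathbf a)}-2\E Q(\mathcal G)+\pi(\mathcal G)=o(1).
\]
By the Cauchy--Schwarz inequality, the total variation distance of $Q$ and $\pi$ has expectation $o(1)$. As $n\to\infty$ it increases to the distance $d_m(\omega)$ between the laws of $(\xi_j)_{j>m}$ and $(\zeta_j)_{j>m}$. Thus $\E d_m\to0$. Since $d_m$ is nonincreasing, $d_m(\omega)\to0$ for almost every $\omega$. By Goldstein's theorem \cite{G}, two random sequences for which $d_m\to0$ can be coupled so that they eventually agree almost surely. Finally, we draw $x$ from its conditional law given $(\xi_j)$.
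\end{proof}

The next lemma serves to verify (a). Its first part follows the argument of Kuelbs and Li \cite{KL}.

\begin{lemma}\label{lem:cover}
{\rm(i)} For each $\eps>0$ there are continuous paths $z_1=0,z_2,\dots$ with
\[
\PP\Bigl(\min_{a\le m}\|Z-z_a\|>3\eps\Bigr)\le4e^{\Phi(\eps)}m^{-1/5}\qquad(m\ge1).
\]
{\rm(ii)} Let $\zeta\in\{0,1,\dots\}$ have law $p$, and let $\PP(\zeta>m)\le Dm^{-1/5}$ for $m\ge1$, where $D\ge1$. Then
\[
\PP(p(\zeta)<s)\le4Ds^{1/6}\quad(0<s\le1),\qquad \E\,p(\zeta)^{-1/7}\le25D.
\]
\end{lemma}

\begin{proof}
(i) Let $\ell>\Phi(\eps)$ and let $\mathcal K$ be the ball of radius $2\sqrt{2\ell}$ about $0$ in the Cameron--Martin space of $Z$. Since $\PP(\|Z\|\le\eps)\ge e^{-\ell}$, and a standard normal variable exceeds $\sqrt{2\ell}$ with probability at most $e^{-\ell}$, the Gaussian isoperimetric inequality gives $\PP(\operatorname{dist}(Z,\mathcal K)>\eps)\le e^{-\ell}$. The Cameron--Martin formula gives $\PP(\|Z-z\|\le\eps)\ge e^{-4\ell}\PP(\|Z\|\le\eps)\ge e^{-5\ell}$ for $z\in\mathcal K$. So a maximal subset of $\mathcal K$ with mutual distances greater than $2\eps$ has at most $e^{5\ell}$ points, and $Z$ is within $3\eps$ of it with probability at least $1-e^{-\ell}$.

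After $z_1=0$, list these sets for $\ell=\Phi(\eps)+1,\Phi(\eps)+2,\dots$. The list up to level $\ell$ has at most $2e^{5\ell}$ terms. For $2e^{5\ell}\le m<2e^{5(\ell+1)}$ the probability in question is therefore at most $e^{-\ell}\le4m^{-1/5}$. For $m<2e^{5(\Phi(\eps)+1)}$ the claimed bound exceeds $1$.

(ii) We have $\PP(p(\zeta)<s)\le(m+1)s+Dm^{-1/5}$; take $m=\lceil s^{-5/6}\rceil$. Then $\E\,p(\zeta)^{-1/7}\le1+4D\int_1^\infty v^{-7/6}dv\le25D$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $G(u)$ be $W(u)$ or $K(\cdot,u)$. Let $\psi\gg\log N$ be as in Theorem~\ref{th1}, put $\eps_j=2^{-j/2}\psi(2^j)$, and fix $\delta>0$ and $k_0$. Suppose that for each $n$ in an infinite set there is a nonrandom family of $\mathcal M_n$ sequences $(g_k)_{k\le2^n}$ such that, with probability bounded away from $0$, some member satisfies $\|G(k)-g_k\|\le\delta\psi(k)$ for all $k_0\le k\le2^n$. Then for these $n$
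\[
\sum_{j<n}\Phi(8\delta\eps_j)\le\log\mathcal M_n+O(1).
\]
\end{lemma}

\begin{proof}
Almost surely $\|G(u)-G(\lfloor u\rfloor)\|=o(\psi(u))$, and $\psi(2u)\le\sqrt2\psi(u)$. So for a large fixed $m$, with probability bounded away from $0$ some member satisfies
\[
\|G(u)-g_{\lfloor u\rfloor}\|\le2\delta\psi(2^j)\qquad(2^j\le u\le2^{j+1},\ m\le j<n).
\]
The processes $2^{-j/2}(G(2^j(1+u))-G(2^j))$, $0\le u\le1$, are independent copies of $Z$. For a given member, the displayed event confines the $j$th copy to a nonrandom set of diameter at most $8\delta\eps_j$. By Anderson's inequality, such a set has probability at most $e^{-\Phi(8\delta\eps_j)}$. Multiply over $j$ and sum over the family.
\end{proof}

The remaining lemmas concern the random walk.

\begin{lemma}\label{lem:T}
Assume {\rm(A)} or {\rm(B)}. Then $1-|\varphi(\theta)|\ge c\langle\theta\rangle^2$, and $1/\sigma$ is bounded and Lipschitz on $|\theta|\ge1$. For $x\in J$, both $(\sigma(hx))_{h\ne0}$ and $(1/\sigma(hx))_{h\ne0}$ are Fourier coefficients of signed measures of total variation at most $C$. Consequently $T_x$ is invertible and $\|T_x\|,\|T_x^{-1}\|\le C$.
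\end{lemma}

\begin{proof}
Under (A), $\varphi'$ is bounded and $1-|\varphi(\theta)|\ge c\min(1,\theta^2)$, which gives the first two assertions. The density of $\{X_1x\}$ is bounded uniformly in $x\in J$, so $\sum_h|\varphi(hx)|^2\le C$. Since $\sigma(hx)^{\pm1}=1+O(|\varphi(hx)|)$, each measure can be taken to be the unit mass at $0$ plus a function of bounded $L^2$ norm.

Under (B), $1-|\varphi|^2$ and $|1-\varphi|^2$ are trigonometric polynomials vanishing only at the integers. These zeros have order exactly two, because $\operatorname{Var}X_1>0$ and $\E X_1>0$. Thus $\sigma$ and $1/\sigma$ are smooth, even and periodic. If either is written as $\sum_mc_me(m\theta)$, the required measure puts mass $c_m$ at $mx$ for each $m$.

The convolution of the two measures is the unit mass at $0$ plus a multiple of Lebesgue measure. Hence formula \eqref{T} with the second measure defines $T_x^{-1}$.
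\end{proof}

Let $V_H$ be the operator \eqref{T} with the Fej\'er kernel of order $H$ in place of $\nu_x$. It has norm at most $2$ and commutes with $T_x^{-1}$. For $h\ne0$ we have $\int_0^1f_t(y)e(-ht)\,dt=e(-hy)/(2\pi ih)$, and so
\begin{equation}\label{fejer}
V_HT_x^{-1}\sum_kf_t(y_k)=\sum_{0<|h|<H}\Bigl(1-\frac{|h|}H\Bigr)\frac{e(ht)-1}{2\pi ih}
\cdot\frac{\sum_ke(-hy_k)}{\sigma(hx)}.
\end{equation}
The process $V_HK(t,u)$ is given by the same formula with the last fraction replaced by $\beta_h(u)$. Here $\beta_1,\beta_2,\dots$ are independent complex Wiener processes with $\E|\beta_h(u)|^2=u$, and $\beta_{-h}=\overline{\beta_h}$. The absolute moment of order $\alpha\in(0,1)$ of the Fej\'er kernel is $O(H^{-\alpha})$, and the H\"older norm of order $1/3$ of $K$ is integrable. Therefore, on $[0,1]^2$,
\begin{equation}\label{smooth}
\E\|K-V_HK\|=O(H^{-1/3}).
\end{equation}

\begin{lemma}\label{lem:osc}
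Assume {\rm(A)} or {\rm(B)}, and let $N\ge2$. For all $x\in J$ outside a set of measure $O(N^{-1/5})$ and each real $v$, the following holds with probability $1-O(1/N)$. For all arcs $I\subset\mathbb R/\mathbb Z$ and all $0\le m<n\le N$,
\[
\Bigl|\sum_{m<k\le n}\bigl(\mathbf 1_I((v+S_k)x)-|I|\bigr)\Bigr|\le C\log N\,\bigl(\sqrt{(n-m)|I|}+N^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $I,m,n$. Put $g(s)=\mathbf 1_I((v+s)x)-|I|$ and $Pg(s)=\E g(s+X_1)$. We shall find $G$ with $G-PG=g$. Then $d_k=G(S_k)-PG(S_{k-1})$ are martingale differences, and
\[
\sum_{m<k\le n}g(S_k)=\sum_{m<k\le n}d_k+PG(S_m)-PG(S_n).
\]
We shall also show that, for $k\le N$,
\begin{equation}\label{mart}
\begin{gathered}
|d_k|\le C,\qquad|PG(S_k)|\le CN^{1/4},\\
\sum_{m<k\le n}\E(d_k^2\mid X_1,\dots,X_{k-1})\le C\bigl((n-m)|I|+N^{1/4}\bigr).
\end{gathered}
\end{equation}
Freedman's inequality \cite{Fr} gives $\PP(|\sum d_k|>y)\le2\exp(-y^2/(2\mathcal V+2Dy))$ when $|d_k|\le D$ and the conditional variances sum to at most $\mathcal V$. So \eqref{mart} yields the desired bound for the given $I,m,n$ with probability $1-O(N^{-5})$. We take the union over all $m,n$ and all arcs with endpoints in $N^{-1}\mathbb Z$. Any other arc lies between two such arcs whose lengths differ by at most $2/N$, and the lemma follows.

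Under (A), take $G=\sum_{r\ge0}P^rg$. The density bound gives $|Pg|\le C|I|$ and $P(g^2)\le C|I|$. For $r\ge2$, Fourier expansion gives $|P^rg|\le|I|\sum_{h\ne0}|\varphi(hx)|^r\le C|I|\rho^r$ with some $\rho<1$. Thus $G=g+O(|I|)$, and \eqref{mart} holds for every $x\in J$.

Under (B), let $X_1\le b$. By the Erd\H os--Tur\'an inequality \cite{KN}, the sum of $g$ over at most $2bN$ consecutive integers has absolute value at most
\[
C+C\sum_{h\le N}h^{-1}\min\bigl(N,1/\langle hx\rangle\bigr),
\]
whatever $I$ and $v$ are. This bound has integral $O(\log^2N)$ over $J$, so it is at most $N^{1/4}$ outside a set of measure $O(N^{-1/5})$. Take $x$ outside that set. Then the sum of $|g|$ over $\ell\le2bN$ consecutive integers is at most $2\ell|I|+N^{1/4}$.

The renewal probabilities $u_r=\PP(r\in\{0,S_1,S_2,\dots\})$ satisfy $u_r=u_\infty+O(\rho^r)$ with $u_\infty=1/\E X_1$ and some $\rho\in(0,1)$. For integers $s\ge0$ put
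\[
G(s)=\sum_{r\ge0}(u_r-u_\infty)g(s+r)-u_\infty\sum_{0\le r<s}g(r).
\]
The renewal equation gives $G-PG=g$ for finitely supported $g$, and then for bounded $g$ by truncation. Clearly $|G(s)|\le CN^{1/4}$ for $s\le2bN$. Also
\[
|d_k|\le\max_{1\le i,l\le b}|G(S_{k-1}+i)-G(S_{k-1}+l)|\le C\sum_{r\ge0}\rho^r|g(S_{k-1}+r)|\le C.
\]
For each $r$, the numbers $S_{k-1}+r$ with $m<k\le n$ are distinct and lie among $b(n-m)$ consecutive integers. The bound on sums of $|g|$ now gives \eqref{mart}.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $X_1$ be arbitrary, $\Lambda\ge2$, and $d,r\le\Lambda$. Suppose that $1-|\varphi|\ge1/\Lambda$ at the points $\theta_i$, $2\theta_i$ and $\theta_i\pm\theta_l$ for $i,l\le d$, $i\ne l$. For real $v$ define
\[
\Xi=\Bigl(\frac1{\sigma(\theta_i)\sqrt N}\sum_{k\le Nl/r}e(\theta_i(v+S_k))\Bigr)_{i\le d,\,l\le r},\qquad
\Xi^*=\bigl(\beta_i(l/r)\bigr)_{i\le d,\,l\le r}.
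\]
Then $|\E g(\Xi)-\E g(\Xi^*)|\le\Lambda^CN^{-1/12}$ for every $g$ that is $1$-Lipschitz in the maximum norm, with an absolute constant $C$.
\end{lemma}

\begin{proof}
For $\theta\in\{\pm\theta_1,\dots,\pm\theta_d\}$ put
\[
d_k(\theta)=e(\theta(v+S_{k-1}))\frac{e(\theta X_k)-\varphi(\theta)}{\sigma(\theta)(1-\varphi(\theta))}.
\]
These are martingale differences with $d_k(-\theta)=\overline{d_k(\theta)}$, and
\begin{equation}\label{dk}
\begin{gathered}
|d_k(\theta)|\le2\sqrt\Lambda,\qquad\E(|d_k(\theta)|^2\mid X_1,\dots,X_{k-1})=1,\\
\Bigl|\frac1{\sigma(\theta)}\sum_{k\le n}e(\theta(v+S_k))-\sum_{k\le n}d_k(\theta)\Bigr|\le2\sqrt\Lambda,
\end{gathered}
\end{equation}
the last by telescoping. Further,
\[
\E\bigl(d_k(\theta)d_k(\theta')\mid X_1,\dots,X_{k-1}\bigr)=c_{\theta,\theta'}\,e((\theta+\theta')(v+S_{k-1})),
\]
with constants $|c_{\theta,\theta'}|\le1$ and $c_{\theta,-\theta}=1$. For $\theta'\ne-\theta$ we have $\sum_{k\ge0}|\varphi(\theta+\theta')|^k\le\Lambda$.

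Cut time into blocks of length $b=\lfloor\sqrt N\rfloor$, and regard the sum of $(d_k(\theta_i))_{i\le d}$ over a block as a vector in $\mathbb R^{2d}$. Given the earlier steps, it has mean zero, and by the preceding formulas its covariances differ from those of $(\beta_i(b))_{i\le d}$ by $O(\Lambda)$. By Azuma's inequality, its coordinates have conditional third absolute moments $O((\Lambda b)^{3/2})$.

Replace the sums in $\Xi$ by the martingales, and in both $\Xi$ and $\Xi^*$ round the times $Nl/r$ down to multiples of $b$. By \eqref{dk} this costs at most $\Lambda^CN^{-1/4}$. Convolve $g$ with a Gaussian density of variance $\eta^2\le1$ in each real coordinate. This changes $g$ by at most $\Lambda^C\eta$ and makes its second and third partial derivatives $O(\eta^{-2})$. Now replace the block sums one at a time by independent copies of $(\beta_i(b))_{i\le d}$, starting with the last block. At each step, condition on the earlier steps and the later Gaussian blocks and apply Taylor's formula. The step costs at most $\Lambda^C\eta^{-2}(N^{-1}+(b/N)^{3/2})$. There are $O(\sqrt N)$ steps, so the total error is at most $\Lambda^C(\eta+\eta^{-2}N^{-1/4})$. Take $\eta=N^{-1/12}$.
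\end{proof}

For nondegenerate $X_1$ we have $0<\sigma(x)<\infty$ for almost every $x$. Put
\[
\mu(n)=\bigl|\{\theta\in[-4,4]:1-|\varphi(\theta)|<1/n\}\bigr|.
\]
The standard concentration function estimates (see \cite[Chapter III]{Pe}) are
\[
c\int_{-4}^4|\varphi|^{2n}\le q_n\le C\int_{-4}^4|\varphi|^n,\qquad q_n=O(n^{-1/2}).
\]
They give $\mu(n)\le Cq_n$ and $q_{n^2}\le C(\mu(n)+e^{-n})$. Hence $\mu(n)=O(n^{-1/2})$ and, as $q_n$ is nonincreasing,
\begin{equation}\label{mu}
\eqref{conc}\text{ holds if and only if }\mu(n)=O(n^{-A})\text{ for every }A>0.
\end{equation}
For instance, \eqref{conc} holds if $\PP(X_1=k)=c/(k\log^2k)$ for $k\ge2$, since then $1-|\varphi(\theta)|\gg\log^{-2}(1/\langle\theta\rangle)$. It fails if $\E|X_1|^\alpha<\infty$ for some $\alpha\in(0,1]$, since then $q_n\gg n^{-1/\alpha}$.

\begin{lemma}\label{lem:two}
In the setting of Theorem~\ref{th2} let $Z=K$ and
\[
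Y^x(t,u)=N^{-1/2}\,T_x^{-1}\sum_{k\le Nu}f_t((v+S_k)x).
\]
In the setting of Theorem~\ref{th3} let $Z=W$ and
\[
Y^x(u)=N^{-1/2}\sigma(x)^{-1}\sum_{k\le Nu}\sqrt2\cos2\pi(v+S_k)x.
\]
Here $0\le t,u\le1$. There are $\gamma\in(0,1)$ and sets $\Delta(N)\subset J^2$ of measure $O(N^{-\gamma})$ such that
\[
\bigl|\E g_1(Y^x)g_2(Y^y)-\E g_1(Z)\,\E g_2(Z)\bigr|\le C(1+\ell)N^{-\gamma}
\]
for all $(x,y)\notin\Delta(N)$, all real $v$, and all measurable $\ell$-Lipschitz functionals $g_1,g_2$ with values in $[0,1]$. In the second setting, \eqref{conc} implies $|\Delta(N)|=O(N^{-A})$ for every $A$.
\end{lemma}

\begin{proof}
Let $H=\lceil N^\kappa\rceil$ with a small fixed $\kappa>0$. In the first setting put $\Pi z(t,u)=V_Hz(t,\lfloor Hu\rfloor/H)$. Let $\Delta(N)$ consist of the pairs for which $x$ or $y$ is exceptional in Lemma~\ref{lem:osc}, or $\langle hx+h'y\rangle<H^{-3}$ for some integers $(h,h')\ne(0,0)$ with $|h|,|h'|\le2H$. Then $|\Delta(N)|=O(1/H)$.

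Outside $\Delta(N)$, Lemmas~\ref{lem:T} and \ref{lem:osc} give $\|Y^x-\Pi Y^x\|\le CH^{-1/2}\log N$ with probability $1-O(1/N)$, and likewise for $y$. As in \eqref{smooth}, $\E\|Z-\Pi Z\|=O(H^{-1/3})$. Apply Lemma~\ref{lem:clt} to the frequencies $-hx,-hy$, $1\le h<H$, with $r=H$ and $\Lambda=CH^6$. By \eqref{fejer}, the pair $(\Pi Y^x,\Pi Y^y)$ is the image of $\Xi$ under a real linear map of norm $O(\log H)$. The same map takes $\Xi^*$ to two independent copies of $\Pi Z$. The total error is at most
\[
C(1+\ell)\log N\,\bigl(H^{-1/3}+H^CN^{-1/12}\bigr),
\]
with an absolute exponent of $H$ in the last term. This suffices if $\kappa$ is small.

In the second setting put $\Pi z(u)=z(\lfloor Hu\rfloor/H)$. Let $\Delta(N)$ be the set where $1-|\varphi|<1/H$ at one of $x,y,2x,2y,x\pm y$. Its measure is $O(\mu(H))$, which gives both assertions about $|\Delta(N)|$. Outside $\Delta(N)$, relation \eqref{dk} and Freedman's inequality give $\|Y^x-\Pi Y^x\|\le CH^{-1/2}\log N$ with probability $1-O(1/N)$, and likewise for $y$. We conclude as before, using Lemma~\ref{lem:clt} with the frequencies $x,y$ and $r=\Lambda=H$, and the fact that $\sqrt2\operatorname{Re}\beta_i$ is a standard Wiener process.
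\end{proof}

With these lemmas we can prove the theorems. We begin with the lower bounds.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th1} and \ref{th2}]
For Theorem~\ref{th1} we take $\sigma\equiv1$, so that $T_x$ is the identity. Let $M_N=N+\max_{k\le N}|n_k|$, $H=N^4$, and
\[
g_k(x)=V_HT_x^{-1}R_k(\cdot,x)\qquad(k\le N).
\]
By \eqref{fejer} and Lemma~\ref{lem:T}, $\|g_k(x)-g_k(y)\|\le CHNM_N|x-y|$. Hence there are $O(M_N^6)$ nonrandom sequences such that, for every $x$, the sequence $(g_k(x))_{k\le N}$ is within distance $1$ of one of them. Moreover,
\begin{equation}\label{net}
\|K(\cdot,k)-g_k(x)\|\le\|K(\cdot,k)-V_HK(\cdot,k)\|+C\|R_k(\cdot,x)-T_xK(\cdot,k)\|.
\end{equation}
By \eqref{smooth} and scaling, the maximum over $k\le N$ of the first term on the right tends to $0$ in probability.

Suppose that $\limsup_N\|R_N(\cdot,x)-T_xK(\cdot,N)\|/\psi(N)<\delta$ with positive probability. Since $\psi\to\infty$, Lemma~\ref{lem:lower} applies and gives
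\begin{equation}\label{count}
\sum_{j<n}\Phi(C\delta\eps_j)\le6\log M_{2^n}+O(1),\qquad\eps_j=2^{-j/2}\psi(2^j),
\end{equation}
where $C$ does not depend on $\delta$. The same conclusion holds for $L_N-W(N)$, with $g_k(x)=L_k(x)$ and no smoothing.

Let $\Psi$ be $\Psi_1$ or $\Psi_2$, as appropriate. By \eqref{ball} and the inequalities $\psi(u)\le\psi(2u)\le\sqrt2\psi(u)$, the left side of \eqref{count} is of order $\Psi(2^n)$ for each fixed $\delta$, and $\Psi(2N)\ll\Psi(N)$. For increasing positive integers, $M_N\le2n_N$. This proves the lower bounds in Theorem~\ref{th1}(i) and (ii).

Now take $\psi(N)=\sqrt N$. Then \eqref{count} gives
\[
\Phi(C\delta)\le6\liminf_n n^{-1}\log M_{2^n}.
\]
The right side is finite under the hypothesis of Theorem~\ref{th1}(iii), and also in Theorem~\ref{th2}, where $M_N=O(N)$. So $\delta$ is bounded below, and the error $o(\sqrt N)$ is impossible in both cases.

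Finally, consider \eqref{SB} with arbitrary bridges $B_N$. By \eqref{smooth}, $\|B_N-V_HB_N\|\le N^{-1/6}$ outside an event of probability $O(N^{-7/6})$. Suppose this holds and the error in \eqref{SB} is at most $\delta/\sqrt{\log N}$. As in \eqref{net}, for large $N$ the bridge $B_N$ is then within $C\delta/\sqrt{\log N}$ of one of $O(N^6)$ nonrandom continuous functions. By Anderson's inequality and \eqref{ball}, this has probability $O(N^{6-c/\delta^2})$. For small $\delta$, the Borel--Cantelli lemma shows that almost surely the error exceeds $\delta/\sqrt{\log N}$ for all large $N$.
\end{proof}

\begin{proof}[Proof of the existence statements in Theorem~\ref{th1}]
We treat (i) and (ii) together, with $Z=W$ and $Z=K$, respectively. Put
\[
\eps_j=2^{-j/2}\psi(2^j),\qquad\Phi_j=\Phi(\eps_j),\qquad\Sigma_j=\Phi_1+\dots+\Phi_j.
\]
Then $\Phi_j\ge c$ and $\Sigma_j\asymp\Psi(2^j)$. We first assign labels to samples of size $N=2^j$, $j\ge1$, so that samples with the same label have nearly the same partial sums.

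For $\mathbf y\in[0,1)^N$ let $Y_{\mathbf y}$ be the path $N^{-1/2}\sum_{k\le Nu}\sqrt2\cos2\pi y_k$ in case (i), and $N^{-1/2}\sum_{k\le Nu}f_t(y_k)$ in case (ii). Let $\bar{\mathbf y}$ be $\mathbf y$ with its entries rounded down to multiples of $N^{-3}$. If the entries of $\bar{\mathbf y}$ are distinct, then $\sqrt N\|Y_{\mathbf y}-Y_{\bar{\mathbf y}}\|$ is $O(N^{-2})$ in case (i) and at most $1$ in case (ii). Let $\mathbf U$ be uniform on $[0,1)^N$. By \eqref{kmt} it can be coupled with $Z$ so that, with probability $1-O(1/N)$, the entries of $\bar{\mathbf U}$ are distinct and $\|Y_{\bar{\mathbf U}}-Z\|\le C_1\eps_j$.

Take the paths $z_a$ of Lemma~\ref{lem:cover} for $\eps=\eps_j$. The label of $\mathbf y$ is the least $a\le(Ne^{\Phi_j})^5$ with $\|Y_{\bar{\mathbf y}}-z_a\|\le(C_1+3)\eps_j$. It is $0$ if there is no such $a$ or if $\bar{\mathbf y}$ has repeated entries. Let $\zeta_j$ be the label of $\mathbf U$ and $p_j$ its law. For $m\le(Ne^{\Phi_j})^5$ we have
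\[
\PP(\zeta_j=0\text{ or }\zeta_j>m)\le4e^{\Phi_j}m^{-1/5}+O(1/N)\le Ce^{\Phi_j}m^{-1/5}.
\]
With Lemma~\ref{lem:cover}(ii), this gives
\begin{equation}\label{label}
\PP(\zeta_j=0)=O(2^{-j}),\qquad\E\,p_j(\zeta_j)^{-1/7}=\sum_ap_j(a)^{6/7}\le e^{C\Phi_j}.
\end{equation}
We need any two samples $\mathbf y,\mathbf y'$ with the same nonzero label to satisfy
\begin{equation}\label{close}
\sqrt N\|Y_{\mathbf y}-Y_{\mathbf y'}\|\le C\psi(2^j),\qquad
\sqrt N\bigl\|(Y_{\mathbf y}-Y_{\mathbf y'})|_{u=1}\bigr\|\le C\delta_j,
\end{equation}
where $\delta_1+\dots+\delta_j=O(\psi(2^j))$. The first inequality holds by construction. If $\psi$ has positive index of regular variation, we can take $\delta_j=\psi(2^j)$.

If the index is $0$, then $\eps_j=2^{-j/2+o(j)}$ and $\Phi_j\gg j$, and we add a second component to the label. In case (i) we add $\lfloor N^2Y_{\bar{\mathbf y}}(1)\rfloor$, which gives \eqref{close} with $\delta_j=2^{-j}$. In case (ii) let
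\[
\delta_j=j+j^{-3/2}\psi(2^j),\qquad\eps_j'=2^{-j/2}\delta_j.
\]
These $\delta_j$ are admissible because $\psi(2^j)\gg j^2$. We repeat the construction of the label for the path $Y_{\bar{\mathbf y}}(\cdot,1)$, with $B$ and $\eps_j'$ in place of $Z$ and $\eps_j$, using the third bound in \eqref{kmt}. The combined label is $0$ if either component is $0$. By \eqref{ball},
\[
-\log\PP(\|B\|\le\eps_j')\ll j^3\eps_j^{-2}\ll\Phi_j.
\]
In both cases, then, the second component takes $e^{O(\Phi_j)}$ values, and \eqref{label} remains true. The label still depends only on $\bar{\mathbf y}$.

Take the $\zeta_j$ independent. By \eqref{label} and Markov's inequality,
\[
\PP\bigl(p_1(\zeta_1)\cdots p_j(\zeta_j)<r_j\bigr)\le r_j^{1/7}e^{C\Sigma_j}.
\]
So condition (a) of Lemma~\ref{lem:transfer} holds with $r_j=e^{-C_2\Sigma_j}$ for a large $C_2$, and with $s_j$ the least positive value of $p_j$.

We now choose the sequence. Put $\ell_j=\lceil e^{C_3\Sigma_j}\rceil$, $n_1=1$ and $n_2=2$. Let the other $n_k$ be independent, with $n_k$ uniform on the integers in $[k\ell_j,(k+1)\ell_j)$ for $2^j<k\le2^{j+1}$. The sequence is strictly increasing, and $\log n_k\ll\Psi(k)$. Let $\mathcal F_j$ be generated by the $n_k$ with $k\le2^{j+1}$, and let $w_j(\cdot,x)$ be the unit mass at the label of $(\{n_kx\})_{2^j<k\le2^{j+1}}$.

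By the Erd\H os--Tur\'an--Koksma inequality \cite{KN}, the discrepancy of the points $(\{mx\},\{my\})$, as $m$ runs over any $\ell=\ell_j$ consecutive integers, is at most
\[
D_j(x,y)=\frac C\ell+C\sum_{0<\max(|h|,|h'|)\le\ell}\frac{\bigl|\ell^{-1}\sum_{m=1}^\ell e(m(hx+h'y))\bigr|}{(1+|h|)(1+|h'|)}.
\]
By orthogonality, the integral of $D_j$ over $J^2$ is $O(\ell^{-1/2}\log^2\ell)$. Put $\Delta_j=\{D_j>N^{-8}\}$, where still $N=2^j$. Then $|\Delta_j|\le C2^{8j}\ell_j^{-1/3}$, so $\sum|\Delta_j|r_j^{-2}<\infty$ if $C_3$ is large.

For $(x,y)\notin\Delta_j$ and $N<k\le2N$, the point $(\{n_kx\},\{n_ky\})$ falls in any given square of the $N^{-3}$-grid with probability $N^{-6}(1+O(N^{-2}))$. By independence, every pair of rounded samples occurs with probability $N^{-6N}(1+O(1/N))$. This gives (b) with $\eta_j=O(2^{-j})$, and (c) follows.

Fix a realization of $(n_k)$ for which the conclusion of Lemma~\ref{lem:transfer} holds. Given the coupled variables, draw independently for each $j$ a uniform sample of size $2^j$ conditioned to have label $\zeta_j$. Since the $\zeta_j$ are independent with laws $p_j$, these samples, preceded by two further uniform variables, form an independent uniform sequence $(U_k)$. Almost surely, for all large $j$ the $j$th blocks of $(U_k)$ and $(\{n_kx\})$ have the same nonzero label. By \eqref{close}, for $2^j<n\le2^{j+1}$ the sums $L_n$ (in case (ii), $R_n$) of the two sequences differ by at most
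\[
O(1)+C(\delta_1+\dots+\delta_{j-1})+C\psi(2^j)=O(\psi(n)).
\]
The Koml\'os--Major--Tusn\'ady theorems for $(U_k)$ now give (i) and (ii).

For (iii), apply (ii) with $\psi(N)=\eps(N)\sqrt N$. Here $\eps(N)\le1$ is slowly varying and decreases to $0$ so slowly that $\psi$ is nondecreasing and $\Phi(\eps(N))=o(A_N)$. Then $\Psi_2(N)=o(A_N\log N)$. Finally, \eqref{K} implies \eqref{W}. Indeed, with $g(t)=\sqrt2\cos2\pi t$ we have $L_N=-\int_0^1R_N(t,x)g'(t)\,dt$, and $-\int_0^1K(t,u)g'(t)\,dt$ is a standard Wiener process.
\end{proof}

For the Schatte model we use random labels, so that Lemma~\ref{lem:two} can be applied. Given $Z$ and $\eps>0$, take the paths $z_a$ of Lemma~\ref{lem:cover} and put $G_0=0$,
\[
G_m(z)=\min\Bigl(1,\bigl(4-\eps^{-1}\min_{a\le m}\|z-z_a\|\bigr)_+\Bigr),\qquad
\chi_m=G_m-G_{m-1}\quad(m\ge1),
\]
and $\chi_0=1-\lim_mG_m$. The $\chi_a$ are nonnegative and $(2/\eps)$-Lipschitz, and their sum is $1$. Let $p(a)=\E\chi_a(Z)$. By Lemma~\ref{lem:cover}(i), $p(0)=0$ and Lemma~\ref{lem:cover}(ii) applies with $D=4e^{\Phi(\eps)}$. If $\zeta$ has law $p$ and, given $\zeta=a$, we draw a path from $\chi_a(z)\PP(Z\in dz)/p(a)$, we obtain a copy of $Z$. We call it a path \emph{drawn from} $\zeta$. For $a\ge1$,
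\begin{equation}\label{diam}
\chi_a(z)>0\text{ and }\chi_a(z')>0\quad\text{imply}\quad\|z-z'\|\le8\eps.
\end{equation}

\begin{proof}[Proof of \eqref{SK}, \eqref{SW} and the sufficiency of \eqref{conc}]
Let $(\eps_j)$ be a nonincreasing sequence with $\Phi(\eps_j)=O(\log(j+1))$, to be chosen below. Let $\chi_{j,a}$ and $p_j$ correspond to $\eps=\eps_j$. Let $Y_j^x$ be the process of Lemma~\ref{lem:two} for $N=2^j$, with $S_{N+k}$ in place of $v+S_k$. Put $w_j(a,x)=\chi_{j,a}(Y_j^x)$, and let $\mathcal F_j$ be generated by the $X_k$ with $k\le2^{j+1}$.

We check the hypotheses of Lemma~\ref{lem:transfer} with $\Delta_j=\Delta(2^j)$ and $s_j=2^{-\gamma j/4}$. By Lemma~\ref{lem:cover}(ii), $\sum_j\PP(p_j(\zeta_j)<s_j)<\infty$. Lemma~\ref{lem:two} is uniform in $v$, so it holds conditionally on $\mathcal F_{j-1}$. As $1/\eps_j=O(j)$, it gives (b) with $\eta_j=O(j2^{-\gamma j/2})$. It remains to choose $\eps_j$ and $r_j$.

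For \eqref{SK} and \eqref{SW} we take $\eps_j=\eps$ constant and large. As $\eps\to\infty$ we have $p(1)\to1$, because $z_1=0$. By Lemma~\ref{lem:cover}(ii), the variables $p(\zeta)^{-1/7}$ are uniformly integrable over $\eps\ge1$. Hence $\E\,p(\zeta)^{-1/7}\to1$, and we fix $\eps$ so that this expectation is at most $2^{\gamma/56}$. With $r_j=2^{-\gamma j/4}$,
\[
\PP\bigl(p(\zeta_1)\cdots p(\zeta_j)<r_j\bigr)\le2^{-\gamma j/56},\qquad|\Delta_j|r_j^{-2}=O(2^{-\gamma j/2}).
\]
Thus (a) and (c) hold.

In Theorem~\ref{th3} under \eqref{conc}, we have $|\Delta_j|\le e^{-jA_j}$ for some $A_j\to\infty$. Let $\eps_j\le1$ decrease to $0$ so slowly that, in addition, $\Phi(\eps_j)=o(A_j)$. Put $r_j=\exp(-Cj\Phi(\eps_j))$ with a large $C$. Then (a) follows from Lemma~\ref{lem:cover}(ii) and Markov's inequality, and (c) is clear.

In either case, fix a realization for which the conclusion of Lemma~\ref{lem:transfer} holds, and draw paths $Z_j$ from the $\zeta_j$ independently. They are independent copies of $Z$. By \eqref{diam}, almost surely $\|Y_j^x-Z_j\|\le8\eps_j$ for all large $j$. Define $K$ (or $W$) by an independent initial piece on the time interval $[0,2]$ and by the increments $2^{j/2}Z_j$, with time rescaled to $[2^j,2^{j+1}]$. Then $\|T_x^{-1}R_N(\cdot,x)-K(\cdot,N)\|$, or $|L_N(x)/\sigma(x)-W(N)|$, is at most
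\[
O(1)+8\sum_{2\le2^j<N}\eps_j2^{j/2}.
\]
This is $O(\sqrt N)$, and it is $o(\sqrt N)$ if $\eps_j\to0$. Applying $T_x$, or multiplying by $\sigma(x)$, gives the assertions.
\end{proof}

\begin{proof}[Proof of \eqref{SB} and of the limit law]
Let $Z=B$ and $\eps=C_4/\sqrt{\log N}$. By \eqref{ball} we can choose $C_4$ so that $e^{\Phi(\eps)}\le N^{\gamma/100}$ for large $N$. With $m=\lceil N^{\gamma/10}\rceil$ we then have $\sum_{a>m}p(a)=O(N^{-\gamma/100})$. Write $\tilde Y^x=N^{-1/2}T_x^{-1}R_N(\cdot,x)$. Divide $J$ into $m$ equal intervals, and for each such interval $I$ put $Q_I(a)=m\int_I\chi_a(\tilde Y^x)\,dx$. Lemma~\ref{lem:two}, applied to $\chi_a(z(\cdot,1))$ and to the constant $1$, gives
\[
\E(Q_I(a)-p(a))^2\le C(\eps^{-1}+m^2)N^{-\gamma}=O(N^{-4\gamma/5}).
\]
Thus $\E\sum_{a\le m}|Q_I(a)-p(a)|=O(N^{-3\gamma/10})$, and the total variation distance of $Q_I$ and $p$ has expectation $O(N^{-\gamma/100})$.

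For a fixed realization, give $x$ the label $a$ with probability $\chi_a(\tilde Y^x)$. Conditionally on $x\in I$, couple this label maximally with a variable $\zeta$ of law $p$, and draw $B_N$ from $\zeta$. Then $B_N$ is a Brownian bridge independent of the interval containing $x$. By \eqref{diam}, $\|\tilde Y^x-B_N\|\le8\eps$ outside an event whose probability, averaged over the realizations, is $O(N^{-\gamma/100})$.

Do this for $N_i=i^\tau$, where $\tau>100/\gamma$ is an integer, making the constructions conditionally independent given $x$. For almost every realization the failure probabilities are summable, so \eqref{SB} holds along $(N_i)$. Put $B_N=B_{N_i}$ for $N_i\le N<N_{i+1}$. Apply Lemma~\ref{lem:osc} at the times $N_{i+1}$, together with the Borel--Cantelli lemma and Fubini's theorem. For almost every realization and almost every $x$ we get
\[
\max_{N_i\le N<N_{i+1}}\bigl\|N^{-1/2}R_N-N_i^{-1/2}R_{N_i}\bigr\|=O(i^{-1/2}\log i).
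\]
This proves \eqref{SB} for all $N$.

Since $m\to\infty$, the pair $(x,B_N)$ converges in law to $(x,B)$ with independent components. The map $(x,z)\mapsto T_xz$ is continuous on continuous paths $z$, because the $T_x$ are uniformly bounded and $T_xz$ is continuous in $x$ for trigonometric polynomials $z$. The limit law now follows from \eqref{SB}.
\end{proof}

\begin{proof}[Proof of the necessity of \eqref{conc}]
Suppose that \eqref{conc} fails. By \eqref{mu}, there is an $A$ such that $\mu(n)\ge n^{-A}$ for infinitely many $n$. For such an $n$, split the set defining $\mu(n)$ into $n$ parts according to the argument of $\varphi$. This gives a set $\Theta\subset[-4,4]$ of measure at least $n^{-A-1}$ on which $1-|\varphi|<1/n$ and the argument of $\varphi$ varies by at most $2\pi/n$. Since
\[
\E\bigl|e(\theta X_1)-\varphi(\theta)/|\varphi(\theta)|\bigr|^2=2(1-|\varphi(\theta)|),
\]
we obtain
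\begin{equation}\label{period}
\E|e(\theta X_1)-1|\le Cn^{-1/2}
\end{equation}
for all $\theta\in\Theta-\Theta$. Choose a maximal family of points $x_i\in J$ for which the sets $x_i+\Theta$ are disjoint. It has at most $9n^{A+1}$ members, and the sets $x_i+\Theta-\Theta$ cover $J$. Let $x'$ be the first $x_i$ for which $\theta=x-x_i$ satisfies \eqref{period}.

Let $N$ be the largest power of $2$ not exceeding $n^{1/10}$; we keep one $n$ for each value of $N$ that occurs. By \eqref{period}, $\E|e((x-x')S_k)-1|\le Ckn^{-1/2}$, whence
\[
\E\max_{k\le N}|L_k(x)-L_k(x')|\le CN^{-3}.
\]
So the set of $x$ where this maximum exceeds $1/N$ has expected measure $O(N^{-2})$. For almost every realization, its measure therefore tends to $0$ along these $N$. Fix such a realization.

The set where $\sigma(x)<1/N$ also has measure tending to $0$. For $x$ outside both sets, choose $s\in N^{-1}\mathbb Z\cap[0,N]$ within $1/N$ of $1/\sigma(x)$. Then
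\[
\max_{k\le N}|L_k(x)/\sigma(x)-sL_k(x')|\le3.
\]
There are only $O(N^{10A+12})$ sequences $(sL_k(x'))_{k\le N}$. If
\[
\limsup_k k^{-1/2}|L_k(x)/\sigma(x)-W(k)|<\delta
\]
with positive probability, then Lemma~\ref{lem:lower} with $\psi(k)=\sqrt k$ gives $\Phi(16\delta)\le(10A+12)\log2$. This is false for small $\delta$. Hence no choice of $W$ makes the error in \eqref{SW} $o(\sqrt N)$.
\end{proof}

\begin{thebibliography}{99}
\small
\itemsep=0pt

\bibitem{Ba} R. F. Bass, Probability estimates for multiparameter Brownian processes, \emph{Ann. Probab.} \textbf{16} (1988), 251--264.

\bibitem{BBR} A. Bazarova, I. Berkes and M. Raseta, Strong approximation of lacunary series with random gaps, \emph{Monatsh. Math.} \textbf{186} (2018), 393--406.

\bibitem{B75} I. Berkes, An almost sure invariance principle for lacunary trigonometric series, \emph{Acta Math. Acad. Sci. Hungar.} \textbf{26} (1975), 209--220.

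\bibitem{B79} I. Berkes, A central limit theorem for trigonometric series with small gaps, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{47} (1979), 157--161.

\bibitem{BB} I. Berkes and B. Borda, On the discrepancy of random subsequences of $\{n\alpha\}$ II, arXiv:2010.07251.

\bibitem{BR} I. Berkes and M. Raseta, On the discrepancy and empirical distribution function of $\{n_k\alpha\}$, \emph{Unif. Distrib. Theory} \textbf{10} (2015), 1--17.

\bibitem{DFMS} S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow, On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces, \emph{J. Theoret. Probab.} \textbf{16} (2003), 249--265.

\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} \textbf{3} (1975), 100--118.

\bibitem{F01} K. Fukuyama, Almost sure invariance principles for lacunary trigonometric series, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{332} (2001), 685--690.

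\bibitem{F11} K. Fukuyama, A central limit theorem for trigonometric series with bounded gaps, \emph{Probab. Theory Related Fields} \textbf{149} (2011), 139--148.

\bibitem{G} S. Goldstein, Maximal coupling, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{46} (1979), 193--204.

\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inform. Theory} \textbf{39} (1993), 752--772.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF, I and II, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32} (1975), 111--131, and \textbf{34} (1976), 33--58.

\bibitem{KL} J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, \emph{J. Funct. Anal.} \textbf{116} (1993), 133--157.

\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

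\bibitem{LS} W. V. Li and Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, \emph{Handbook of Statistics} \textbf{19}, North-Holland, 2001, 533--597.

\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{P} W. Philipp, Empirical distribution functions and strong approximation theorems for dependent random variables. A problem of Baker in probabilistic number theory, \emph{Trans. Amer. Math. Soc.} \textbf{345} (1994), 705--727.

\bibitem{PS} W. Philipp and W. F. Stout, Almost sure invariance principles for partial sums of weakly dependent random variables, \emph{Mem. Amer. Math. Soc.}, no. 161 (1975).

\bibitem{R} M. Raseta, Empirical processes and Schatte model, arXiv:1509.08344.

\bibitem{Ta} M. Talagrand, The small ball problem for the Brownian sheet, \emph{Ann. Probab.} \textbf{22} (1994), 1331--1354.

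\end{thebibliography}

\end{document}
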